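\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\relu}{\mathrm{ReLU}}

\title{One Extra Bend: Separating Return-conditioned Supervised Learning\\ from Bellman Completeness via a Plain Chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for $Q$-learning usually assume that the function class is closed under the Bellman operator, whereas return-conditioned supervised learning (RCSL) only has to fit one policy. \citet{zhou} turned this contrast into a width separation for two-layer ReLU networks: on a suitable family of environments, RCSL needs constant width and Bellman completeness needs width proportional to the number of states. Their proof balances an oscillating reward against oscillating transitions and verifies the result by case analysis. We prove the same theorem on a plain chain, with reward equal to the action and a dataset of two trajectories. One neuron fits the dataset exactly and acts optimally, and one neuron represents the optimal $Q$-function. The lower bound follows from a single observation: a Bellman backup shifts the bends of a network and adds one more at the end of the chain.
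\end{abstract}

\section{Introduction}

Offline reinforcement learning (RL) seeks a good policy from previously recorded trajectories. Methods based on dynamic programming (DP) do this by repeatedly regressing onto the Bellman backup of the current $Q$-function. Their standard analysis assumes \emph{Bellman completeness}, meaning that every such regression target belongs to the function class. Return-conditioned supervised learning (RCSL) solves just one regression problem, in which the action is predicted from the state and the remaining return.

The main theorem of \citet[Theorem~1]{zhou} compares the sizes of the networks that these two approaches require. It gives environments with $\Theta(u)$ states on which RCSL needs $O(1)$ hidden neurons, while a realizable and Bellman complete $Q$-network needs $\Omega(u)$.

Their proof applies the Bellman operator to the zero network, which produces the reward. The reward must therefore be hard to represent. To keep the optimal $Q$-function easy, their environment, LinearQ, cancels the oscillation of the reward with a matching oscillation of the transitions. This takes eight transition cases, nine reward cases, and an eight-case induction to compute the optimal $Q$-function. The data come from $3u+4$ behavior policies, and the RCSL network is built from indicator functions using sixteen neurons.

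We ask: \emph{does the separation need a specially designed environment at all?} It does not. Completeness constrains every network of a given width, so we may back up one that already uses each of its neurons to make a separate bend. The environment then has to contribute only one additional bend, and the end of a chain does so.

This paper contributes the following.
\begin{enumerate}
\item We give a short, self-contained proof of the full theorem. The state space is again an interval of integers, with two actions, deterministic transitions and a fixed initial state.
\item We obtain one-neuron networks for both the RCSL policy and the optimal $Q$-function. Hence, as in LinearQ, the linear width is forced by completeness rather than by realizability.
\end{enumerate}

\subsection{Related Work}

\textbf{Bellman completeness.} Closure under backups is a central assumption in the analysis of fitted value iteration \citep{munos,chenjiang}. It is well known that a larger class can be less complete than a smaller one, since it has more members to back up; see the discussions in \citet{chenjiang} and \citet{zhou}. Our lower bound is a concrete use of this fact.

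\textbf{Return-conditioned supervised learning.} RCSL includes upside-down RL \citep{schmidhuber} and the Decision Transformer \citep{dt}, and \citet{brandfonbrener} give conditions under which it succeeds. The closest work is \citet{zhou}, whose proof of the width separation is the only earlier one we know. The statement and the setting are theirs, as is the strategy of exhibiting one backup that a narrow network cannot represent. Their separate results on trajectory stitching are not treated here.

\textbf{Expressivity of ReLU networks.} Counting affine pieces is a standard route to width lower bounds \citep{telgarsky,devore}. Our Lemma~\ref{lem:bend} is a form of that count, essentially the second-difference argument of \citet{zhou}, and we reprove it. \citet{dong} show that Bellman backups under simple dynamics can multiply the number of pieces and make the optimal $Q$-function very complex. We need an increase of only one piece, and our optimal $Q$-function stays affine.

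\section{Preliminaries}

\textbf{Finite-horizon MDPs.} We use the setting of \citet{zhou}, specialized to deterministic dynamics. A Markov decision process (MDP) $\cM=(H,\cS,\cA,\mu,\cT,r)$ has horizon $H$, finite sets $\cS,\cA\subset\R$ of states and actions, initial distribution $\mu$, transitions $\cT:\cS\times\cA\to\cS$ and rewards $r:\cS\times\cA\to[0,1]$. The return-to-go (RTG) at step $h$ of a trajectory is $g_h=r_h+\dots+r_H$. We write $Q_h^*(s,a)$ for the largest RTG attainable from $(s,a)$ at step $h$, and $g^*$ for the optimal return of an episode.

\textbf{Offline RL.} A dataset $\cD$ is a collection of $H$-step trajectories started from $\mu$. It \emph{uniformly covers} $\cM$ if every pair in $\cS\times\cA$ occurs in one of them.

\subsection{Realizability and Bellman Completeness}

As in \citet[Appendix~A.2]{zhou}, the two-layer $Q$-network with $m$ hidden neurons is the class $\cF_m$ of all functions on $\cS\times\cA$ of the form
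\begin{equation}\label{eq:net}
f(s,a)=c+\sum_{i=1}^m w_i\,\relu(\alpha_i s+\beta_i a+c_i),
\end{equation}
where the parameters are arbitrary reals and $\relu(x)=\max\{x,0\}$. The Bellman operator is
\[
(\cB Q)(s,a)=r(s,a)+\max_{a'\in\cA}Q(\cT(s,a),a').
\]

\begin{definition}[Realizability]
A class is realizable if the optimal $Q$-function belongs to it.
\end{definition}

\begin{definition}[Bellman completeness]
A class $\cF$ is Bellman complete if $\cB Q\in\cF$ for every $Q\in\cF$.
\end{definition}

\citet{zhou} define the optimal $Q$-function step by step, and use a single function of $(s,a)$ in their example. Theorem~\ref{thm:main} holds under either convention.

\subsection{Return-Conditioned Supervised Learning}

An MLP-RCSL policy is a network $\pi(s,g)$ of the form (\ref{eq:net}), with the RTG $g$ as its second input. Its training loss is the average of $(\pi(s_h,g_h)-a_h)^2$ over the dataset. At evaluation time it starts from the desired RTG $g^*$. At each step it plays the action nearest to its output, and then subtracts the reward received from the desired RTG. It \emph{represents the optimal policy} if this procedure earns $g^*$.

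\section{Understanding the Width Separation}

We now state the theorem and explain why a chain is enough. Parts (i)--(iv) are those of \citet[Theorem~1]{zhou}, with explicit values in place of $\Theta(u)$, $O(1)$ and $\Omega(u)$.

\begin{theorem}\label{thm:main}
There are MDPs $\cM^u=(H^u,\cS^u,\cA,\mu,\cT^u,r^u)$ and datasets $\cD^u$ such that, for every integer $u\ge1$:
\begin{enumerate}[(i)]
\item $|\cS^u|=2u+1$;
\item the dataset $\cD^u$ uniformly covers $\cM^u$;
\item an MLP-RCSL network with one hidden neuron represents the optimal policy of $\cM^u$, and has zero training loss on $\cD^u$;
\item if $\cF_m$ is realizable and Bellman complete for $\cM^u$, then $m\ge u$.
\end{enumerate}
Moreover, $\cF_1$ is already realizable.
\end{theorem}

\begin{remark}
Like the original theorem, part (iv) concerns the function class and not a particular run of $Q$-learning. On our chain, exact backups started from zero remain in $\cF_1$, whereas on LinearQ the first such backup is already wide.
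\end{remark}

\textbf{Proof idea.} The complete argument is in Appendices~\ref{app:example} and~\ref{app:proof}. The agent moves one state to the right at each step, whichever action $a\in\{0,1\}$ it takes, and earns $a$. The two constant action sequences cover everything, and on them the action is $1$ exactly when the RTG is positive. For the lower bound, take a network whose $m<u$ neurons make bends at $2,4,\dots,2m$. Its backup is the same function shifted left by one and flattened at the last state. This function has $m+1$ bends, so it lies outside $\cF_m$.

\section{Conclusion}

The width separation between RCSL and Bellman completeness already occurs on a chain with an affine reward and an affine optimal $Q$-function. Its cause is that a network with no spare neuron cannot absorb even one new bend. The example also shows how demanding completeness is as an assumption, since it fails for narrow networks on a task that is very easy to solve.

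\appendix

\section{Supplementary Results for Section 3}

\subsection{Counter-Example}\label{app:example}

\textbf{Chain definition.} Let $\cS^u=\{0,1,\dots,2u\}$, $\cA=\{0,1\}$ and $H=H^u=2u+1$. Every episode starts at state $0$, and
\[
\cT^u(s,a)=\min\{s+1,\,2u\},\qquad r^u(s,a)=a.
\]

\textbf{Properties.} Action $1$ earns the largest possible reward at every step, so always playing it is optimal. Thus $g^*=H$ and $Q_h^*(s,a)=\relu(a)+H-h$. The state at step $h$ is always $h-1$, so the version without a step index is $Q^*(s,a)=\relu(a+2u-s)$. Under either convention $\cF_1$ is realizable, and the class $\cF_0$ of constants is not.

\textbf{Dataset.} Let $\cD^u=\{\tau^0,\tau^1\}$, where $\tau^a$ plays action $a$ at every step.

\subsection{Proof for Theorem~\ref{thm:main}}\label{app:proof}

Part (i) holds by definition. Part (ii) holds because $\tau^a$ visits every state and plays $a$ there.

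\begin{proof}[Proof of (iii)]
Let $\pi(s,g)=1-\relu(1-g)$. Along $\tau^0$ every RTG is $0$, and $\pi$ outputs $0$. Along $\tau^1$ every RTG is at least $1$, and $\pi$ outputs $1$. So the training loss is zero. In evaluation, the desired RTG starts at $H$ and drops by at most $1$ per step, so it is at least $1$ at each of the $H$ steps. Hence $\pi$ always plays the optimal action $1$.
\end{proof}

Say that $y:\cS^u\to\R$ \emph{bends} at $t\in\{1,\dots,2u-1\}$ if its two increments $y(t)-y(t-1)$ and $y(t+1)-y(t)$ differ.

\begin{lemma}\label{lem:bend}
If $f\in\cF_m$, then $f(\cdot,0)$ bends at no more than $m$ odd states.
\end{lemma}

\begin{proof}
Read (\ref{eq:net}) with $a=0$ as a function of real $s$. Each neuron has at most one breakpoint. If no breakpoint lies in $(t-1,t+1)$, the function is affine on $[t-1,t+1]$ and does not bend at $t$. These open intervals are disjoint for distinct odd $t$, so each bend needs its own neuron.
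\end{proof}

\begin{proof}[Proof of (iv)]
Realizability gives $m\ge1$. Suppose that $m<u$, and define $Q\in\cF_m$ by
\[
Q(s,a)=q(s)=\sum_{j=1}^m\relu(s-2j).
\]
Its backup at action $0$ is $y(s)=(\cB Q)(s,0)=q(\min\{s+1,2u\})$.
\begin{itemize}
\item Around $t=2i-1$, for $1\le i\le m$, the values of $y$ are $q(2i-1),\,q(2i),\,q(2i+1)$. The increments are $i-1$ and $i$.
\item Around $t=2u-1$, the values of $y$ are $q(2u-1),\,q(2u),\,q(2u)$. The increments are $m$ and $0$.
\end{itemize}
So $y$ bends at $m+1$ distinct odd states. By Lemma~\ref{lem:bend}, $\cB Q\notin\cF_m$, and $\cF_m$ is not Bellman complete.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{Further Remarks}

The proof does not use the following remarks.

\begin{remark}[The linear rate is tight]
The map $(s,a)\mapsto x=2s+a$ is a bijection onto $\{0,\dots,4u+1\}$. The constant $1$ and the functions $\relu(x-j)$, $0\le j\le 4u$, form a triangular basis for the functions on this set. Hence $\cF_{4u+1}$ contains every function on $\cS^u\times\cA$, and it is both realizable and Bellman complete.
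\end{remark}

\begin{remark}[Other conventions]
The self-loop at $2u$ is inessential. If that state leads elsewhere, or is terminal with continuation value $0$, then $y(2u)\le q(2u)$ because $q$ is nonnegative and nondecreasing. The last increment is then at most $0$, and the extra bend remains. Exact closure is also inessential. At each of the $m+1$ bends the increments differ by at least $1$, so $\cB Q$ is at sup-norm distance at least $1/4$ from $\cF_m$.
\end{remark}

\begin{remark}[Restricted weights]
Our $Q$ depends on $m$, but relabeling the chain lets one fixed network do its job. Visit the states in the order $0,2,\dots,2u,\,2u-1,2u-3,\dots,1$, with the self-loop at $1$. Parts (i)--(iii) and the functions $Q_h^*$ are unchanged. The backup of $\relu(s)$ at action $0$ is now $y(s)=\cT^u(s,0)$, and $y(t-1)>t\ge y(t)$ and $y(t+1)\ge t$ for every odd $t$. So $y$ bends at all $u$ odd states. By Lemma~\ref{lem:bend}, if any subclass of $\cF_m$ contains $\relu(s)$ and is Bellman complete, then $m\ge u$.
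\end{remark}

\end{document}
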